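# A Sum-of-Squares Packet Bound for Distributed Convex Optimization with Private Constraints over Wireless Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies how much uplink communication a base station needs to solve a convex problem whose constraints are held privately by $N$ users. The functions are $L$-Lipschitz, the domain has radius $R$, and a bound on the multipliers is known. Packets carry real vectors, and local computation and the downlink are free. We give a deterministic primal-dual algorithm that reaches accuracy $\epsilon$ while user $n$ delivers $K_n$ packets, where $\sum_nK_n^2=O((LR/\epsilon)^2)$. This holds for every $N$ if the objective is public, and for $\epsilon\le LR/(\sqrt N\ln N)$ if the objective is also distributed. The inequality contains both the perceptron bound on the total number of packets and the accelerated bound on the number per user. It is sharp for coordinate-free protocols in high dimension: every packet profile whose sum of squares is at most a small constant times $(LR/\epsilon)^2$ is forced by some instance. We then consider Rayleigh uplinks with outage parameters $\boldsymbol D$, an average sum-power budget $P_{\max}$, and peak powers of at least $D_n$. A second algorithm reaches expected gap $O\big(\frac{LR}{T}(\ln N+\|\boldsymbol D\|_2/P_{\max})\big)$ in $T$ rounds. When $TP_{\max}\ge\|\boldsymbol D\|_1$, this is order-optimal in the same protocol class apart from the term $\ln N$, and any such protocol that divides the power in advance pays $\|\boldsymbol D\|_1$ in place of $\|\boldsymbol D\|_2$.**

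***Index Terms*—Primal-dual method, private constraints, communication complexity, resource allocation.**

## I. Introduction

When a wireless network is optimized from data held by its users, the constraints are often as private as the objective. A service requirement or an interference limit may be known only to the user that it protects. Such constraints make radio resources hard to allocate. Any user may turn out to determine the solution, and the base station (BS) does not know beforehand which one.

In [1], Yang et al. asked how power and resource blocks (RBs) should be allocated to minimize the optimality gap of a distributed primal-dual algorithm over lossy uplinks. They considered public constraints and one subgradient algorithm, and chose fixed powers that equalize the error rates. Equalization also removes the bias caused by averaging only the received updates [2]. The underlying question is how small the gap can be when the algorithm and the allocation are both designed.

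Existing bounds, written here for $L=R=1$, give partial answers. Relaxation, perceptron and switching methods [3]–[5] need $O(\epsilon^{-2})$ reports of violated constraints, but a single user may have to send a constant fraction of them. Accelerated methods [6], [7] need $O(1/\epsilon)$ rounds, which is optimal under a span assumption [8], but all $N$ users report in every round. In [9], a finite sum was shown to need about $N+\sqrt N/\epsilon$ proximal queries when $N\lesssim\epsilon^{-2}$. Variance reduction gives a similar saving for matrix games [10]. For the maximum of $N$ smoothed convex functions, the bound in [11] is $\tilde O(N\epsilon^{-2/3}+\sqrt N/\epsilon)$, and the first term is unavoidable if the center must query local oracles. Censoring and lazy aggregation [12], [13] instead let the users decide when to transmit. To our knowledge, no earlier result describes which combinations of per-user loads private constraints can require. That description determines the energy when the links are unequal.

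This paper gives such a description, under the assumptions of Section III-A. Let $K_n$ be the number of packets delivered by user $n$.

- One deterministic algorithm guarantees $\sum_nK_n^2=O(\epsilon^{-2})$, with no logarithmic factor (Theorem 1). If the objective is distributed too, we require $\epsilon\le1/(\sqrt N\ln N)$.
- For coordinate-free protocols in high dimension, every nonnegative integer profile in a Euclidean ball of radius $\Omega(1/\epsilon)$ is forced by some instance (Theorem 2). Together, the two theorems characterize the minimum energy for arbitrary link qualities (Corollary 1).
- Under a deadline, a second algorithm lets each user's dual variable control its transmission probability (Theorem 3). If the budget satisfies $TP_{\max}\ge\|\boldsymbol D\|_1$, it is order-optimal among coordinate-free protocols apart from an additive $\ln N$. It can improve on every advance division of the power by a factor of order $\sqrt N$.

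The upper bounds are the main contribution. The converse adapts the chain constructions of [8], [9]. We use the channel model of [1], but not its convergence analysis.

## II. System Model and Problem Formulation

### A. Optimization Model

There are $N\ge2$ users and one BS. User $n$ holds convex functions $f_n,g_n:\mathbb R^d\to\mathbb R$, and the network solves

$$\min_{x\in\mathcal X}\ f(x)=\frac1N\sum_{n=1}^Nf_n(x)\quad\text{s.t.}\quad g_n(x)\le0\ \text{ for all }n.\tag{1}$$

The set $\mathcal X$ is public and absorbs constraints known to everyone, such as those of [1]. A user with several constraints takes their maximum. The objective is called *public* if $f$ is known to everyone, as in a feasibility problem.

Let $x^*$ be a solution, $f^*=f(x^*)$, and $[a]_+=\max\{a,0\}$. With the multiplier bound $S$ of Assumption 2 below, the accuracy of $x\in\mathcal X$ is

$$\operatorname{gap}(x)=\max\Big\{\frac{f(x)-f^*}{1+S},\ \max_n[g_n(x)]_+\Big\}.\tag{2}$$

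Norms without a subscript are Euclidean.

### B. Wireless Communication Model

In each round, the BS makes an error-free broadcast, which includes acknowledgments. Each user then chooses a power $p\ge0$, where $p=0$ means silence. A packet carries one vector of $\mathbb R^d$ and a few scalars. Under Rayleigh fading, it is delivered with probability $\exp(-D_n/p)$, independently across users and rounds [1, Lemma 1]. The constant $D_n>0$ depends on the user's distance and RB. We assume that user $n$ is allowed to transmit at power $D_n$.

The *energy* of a run is the sum of the powers over users and rounds. Since $\exp(-D_n/p)\le p/(eD_n)$,

$$\mathbb E[\text{energy of user }n]\ \ge\ eD_n\,\mathbb E K_n.\tag{3}$$

Equality holds if the user employs only the powers $0$ and $D_n$.

### C. Problem Formulation

A real vector can encode an entire function, so a converse needs some restriction on the packets. We use a symmetry version of the usual span assumption [8]. Let $W$ be the span of the vectors delivered in earlier rounds. Call an orthogonal map *admissible* if it fixes $W$ pointwise and preserves the public data. A protocol is *coordinate-free* if:

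1. every vector sent by user $n$ is fixed by all admissible maps that leave $f_n$ and $g_n$ unchanged;
2. the output $\hat x$ is fixed by all maps that are admissible at the end of the run.

Scalars, timing, powers and local computation are unrestricted, and they may be randomized. Protocols built from linear combinations, projections, proximal maps and minimum-norm subgradients are coordinate-free, because these operations commute with orthogonal symmetries. Both algorithms below are of this kind.

The joint design problem is

$$\mathcal G^*(T,P_{\max})=\inf_{\text{protocols}}\ \sup_{\text{instances}}\ \mathbb E\operatorname{gap}(\hat x).\tag{4}$$

The infimum is over coordinate-free $T$-round protocols whose expected energy is at most $TP_{\max}$ on every instance. The supremum is over instances of all dimensions that satisfy the assumptions below.

A protocol is *preallocated* if there are instance-independent budgets $E_n$, with $\sum_nE_n\le TP_{\max}$, such that user $n$ spends at most $E_n$ in expectation on every instance. A fixed power vector is an example.

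## III. Convergence Analysis and Resource Allocation

### A. Convergence Analysis

The following assumptions hold throughout, with $R$, $S$ and $L$ known.

**Assumption 1.** *Bounded domain:* The set $\mathcal X$ is closed and convex, $\|x\|\le R$ on $\mathcal X$, and (1) is feasible.

**Assumption 2.** *Bounded multipliers:* For all $x\in\mathcal X$, $f(x)+S\max_n[g_n(x)]_+\ge f^*$.

Under Slater's condition, any $S\ge\|\lambda^*\|_1$ works, where $\lambda^*$ is an optimal multiplier. For a feasibility problem, $S=0$ works.

**Assumption 3.** *Lipschitz continuity:* All $f_n$ and $g_n$ are convex and $L$-Lipschitz on $\mathbb R^d$.

In the algorithms and proofs, we rescale to $L=R=1$, replace $f_n$ by $(f_n-f_n(0))/(1+S)$, and replace $g_n$ by $[g_n]_+$. Then, on $\mathcal X$,

$$\operatorname{gap}=\max\{f-f^*,\ \max_ng_n\},\qquad f-f^*\ge-\max_ng_n.\tag{5}$$

The dual variables of the first algorithm are affine functions. We identify $\ell(z)=\langle v,z\rangle+b$ with $(v,b)\in\mathbb R^{d+1}$. For $\phi\in\{f_n,g_n\}$, the affine minorants of $\phi$ form a nonempty closed convex set $\mathcal A_\phi$, and their slopes have norm at most one. Given $\delta>0$ and points $x_1,\dots,x_t\in\mathcal X$ with mean $\bar x_t$, define

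$$\Lambda_t(\ell)=\sum_{i\le t}\ell(x_i)-\frac{\|\ell\|^2}{2\delta},\qquad H_t=\max_{\ell\in\mathcal A_\phi}\Lambda_t(\ell),\qquad B_t(\ell)=H_t-\Lambda_t(\ell).$$

The maximizer $\ell^{(t)}$ is called the *leader* of $\phi$.

**Lemma 1.** For $\ell\in\mathcal A_\phi$ and $x_{t+1}\in\mathcal X$,

$$\|\ell-\ell^{(t)}\|^2\le2\delta B_t(\ell),\tag{6}$$

$$B_{t+1}(\ell)-B_t(\ell)\le(\ell^{(t)}-\ell)(x_{t+1})+\delta,\tag{7}$$

$$t\,\phi(\bar x_t)\le\sum_{i\le t}\big(\ell^{(i-1)}(x_i)+\delta\big)+\frac5{2\delta}.\tag{8}$$

*Proof:* Strong concavity gives (6). Since $\|(x_{t+1},1)\|\le\sqrt2$, it follows that

$$\Lambda_{t+1}(\ell)\le H_t+\ell^{(t)}(x_{t+1})+\sqrt2\,\|\ell-\ell^{(t)}\|-\frac{\|\ell-\ell^{(t)}\|^2}{2\delta}.$$

Hence $H_{t+1}\le H_t+\ell^{(t)}(x_{t+1})+\delta$, which is (7). A tangent $\ell$ of $\phi$ at $\bar x_t$ has $\phi(0)-2\le b\le\phi(0)$. As $0\le\phi(0)\le1$, it satisfies $\|\ell\|^2\le5$, so $t\phi(\bar x_t)\le H_t+5/(2\delta)$. Summing the bounds on $H_i-H_{i-1}$ and using $H_0\le0$ gives (8). ■

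For a target accuracy $\epsilon$, set

$$\delta=\frac1{\lceil28/\epsilon\rceil},\quad c=\frac1{40},\quad\alpha=c^2\delta^3,\quad a_t=c\delta-\alpha t,\quad M_t=\min\{1+\delta t,\sqrt N\}.$$

The BS stores a minorant $\ell_n$ of each $g_n$ and a minorant $h_n$ of each $f_n$. Write $F=\frac1N\sum_nh_n$. Let $\Pi$ be the projection onto $\{z\in\mathcal X:\ell_n(z)\le0\text{ for all }n\}$, using the currently stored minorants. Each user computes the leaders $\ell_n^+$ of $g_n$ and $h_n^+$ of $f_n$ for the points accepted so far.

---

**Algorithm 1** User-Triggered Primal-Dual Algorithm

1. Set $t=0$, $\ell_n=0$, $k_n=0$ and $x=\Pi(0)$. Each user uploads $h_n=h_n^+$ and sets $j_n=1$.
2. While $t<\delta^{-2}$, broadcast $(x,t)$ and execute the first applicable step among 3–5.
3. *Constraint upload.* Some user has $\psi(x)>(k_n+1)\delta$, where $\psi=(k_n+1)\ell_n^+-k_n\ell_n$. The first such user uploads $\ell_n^+$. Set $\ell_n\leftarrow\ell_n^+$, $k_n\leftarrow k_n+1$ and $x\leftarrow\Pi(x-a_t\nabla\psi)$.
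4. *Objective upload.* Some user has $\chi(x)>j_n\delta^2$, where $\chi=\frac{M_t}N(h_n^+-h_n)$. The first such user uploads $h_n^+$. Set $h_n\leftarrow h_n^+$, $j_n\leftarrow j_n+1$ and $x\leftarrow\Pi(x-\nabla\chi)$.
5. *Acceptance.* Set $x_{t+1}=x$. Then set $x\leftarrow\Pi\big(x-\delta\nabla F+\alpha\sum_nk_n\nabla\ell_n\big)$ and $t\leftarrow t+1$.
6. Output the mean $\hat x$ of the accepted points.

If the objective is public, omit $h_n$, $j_n$ and step 4. In step 5, let $F$ be the tangent of $f$ at $x$ with minimum-norm slope.

---

**Theorem 1.** Let $0<\epsilon\le LR$. Suppose that the objective is public, or that $\epsilon\le LR/(\sqrt N\ln N)$. If its uploads are delivered, Algorithm 1 returns $\hat x$ with $\operatorname{gap}(\hat x)\le\epsilon$, and

$$\sum_{n=1}^NK_n^2\le\Big(\frac{C_0LR}{\epsilon}\Big)^2,\tag{9}$$

where $C_0$ is an absolute constant.

*Proof:* See Appendix A. ■

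Since the $K_n$ are integers, (9) gives $\sum_nK_n=O((LR/\epsilon)^2)$ as well as $\max_nK_n=O(LR/\epsilon)$. It is stronger than these two bounds together, which would only give $\sum_nK_n^2=O((LR/\epsilon)^3)$.

The mechanism is step 3. A perceptron update places one unit of dual weight on a new minorant and makes progress of order $\delta^2$. Here the user also moves its $k_n$ existing units from the old minorant to the new one. Its $k$th packet therefore makes progress of order $k\delta^2$, while the total available progress is bounded.

The use of leaders follows the game view of acceleration [14]. The step along a difference of gradients is akin to Hessian-driven damping [15]. The new ingredient is to let this damping grow with each user's own packet count.

**Theorem 2.** Let $\boldsymbol m\ne0$ be a vector of $N$ nonnegative integers, and let $d\ge2\|\boldsymbol m\|_1$. There is a feasibility instance on which every run of every coordinate-free protocol satisfies

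$$\operatorname{gap}(\hat x)<\frac{LR}{4\|\boldsymbol m\|_2}\quad\Longrightarrow\quad K_n\ge m_n\ \text{ for all }n.\tag{10}$$

*Proof:* See Appendix B. ■

### B. Resource Allocation

We first consider energy without a deadline. Let $E^*(\epsilon)$ be the infimum of the worst-case expected energy over coordinate-free protocols that achieve gap at most $\epsilon$ with probability at least $1/2$ on every instance. Define

$$\Phi(r)=\max\Big\{\sum_nD_nm_n:\ \boldsymbol m\in\mathbb Z_{\ge0}^N,\ \|\boldsymbol m\|_2\le r\Big\}.$$

**Corollary 1.** Under the conditions of Theorem 1 on $\epsilon$ and the objective,

$$\frac e2\,\Phi\Big(\frac{LR}{5\epsilon}\Big)\le E^*(\epsilon)\le e\,\Phi\Big(\frac{C_0LR}\epsilon\Big).\tag{11}$$

If also $\epsilon\le LR/(10\sqrt N)$, then $E^*(\epsilon)=\Theta(\|\boldsymbol D\|_2LR/\epsilon)$.

*Proof:* For the lower bound, apply Theorem 2 to a maximizing $\boldsymbol m$ and use (3).

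For the upper bound, run Algorithm 1 and repeat the initial packets until they arrive. Give each test in steps 3 and 4 a turn of $\tau$ rounds. A user whose test holds transmits at power $D_n$ until it is acknowledged or the turn ends. A turn without a delivery is read as silence.

Until a turn is misread, the run coincides with the lossless run, and each packet costs at most $eD_n$ in expectation. By (9), some turn is misread with probability at most $(C_0LR/\epsilon)^2(1-1/e)^\tau$. Even then, at most $2N$ uploads occur between acceptances (Appendix A), so the number of turns is bounded independently of $\tau$. This event therefore contributes $O(\tau(1-1/e)^\tau)$ to the expected energy, uniformly over instances. Let $\tau\to\infty$.

Finally, rounding down $r\boldsymbol D/\|\boldsymbol D\|_2$ shows that $(r-\sqrt N)\|\boldsymbol D\|_2\le\Phi(r)\le r\|\boldsymbol D\|_2$. ■

The tests of Algorithm 1 do not involve $\boldsymbol D$. The same sequence of packets thus attains (11) for every choice of link qualities.

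Under a deadline, the users must transmit in parallel. With an absolute constant $C_1$ fixed in Appendix C, set

$$\kappa=\min\Big\{1,\frac{P_{\max}}{C_1\|\boldsymbol D\|_2}\Big\},\qquad\Gamma=\ln N+\frac1\kappa,\qquad\theta_n=\kappa\max\Big\{\frac{D_n}{\|\boldsymbol D\|_2},\frac1{\sqrt N}\Big\}.$$

User $n$ maintains a delivery probability $\pi_n$. Its initial value $\pi_n^0$ is the power of two in $(\theta_n/8,\theta_n/4]$. The current value determines a dual step size and a threshold,

$$s_n=\Gamma\pi_n^2,\qquad\rho_n=50+\kappa^{-1}\sqrt{\pi_n^0/\pi_n}.\tag{12}$$

Let $\mathcal X_n=\{x\in\mathcal X:g_n(x)\le0\}$, and let $\Pi_{\mathcal X}$ be the projection onto $\mathcal X$.

---

**Algorithm 2** Primal-Dual Algorithm with Dual-Driven Power Control

Set $w_n=c_n=0$, $\hat y_0=0$ and $z_0=\Pi_{\mathcal X}(0)$. For $t=1,\dots,T$:

1. The BS sets $\eta_t=(1+\sum_{i<t}\|\hat y_i-\hat y_{i-1}\|^2)^{-1/2}$ and broadcasts $x_t=\Pi_{\mathcal X}(z_{t-1}-\eta_t\hat y_{t-1})$.
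2. Each user computes
$$u_n=\arg\min_{u\in\mathcal X_n}\Big\{\frac{f_n(u)}N-\langle w_n-c_n,u\rangle+\frac{s_n}2\|u-x_t\|^2\Big\}.$$
It then sets $w_n\leftarrow w_n+s_n(x_t-u_n)$ and $y_n=w_n-c_n$.
3. Independently with probability $e\pi_n$, user $n$ sends $(y_n-c_n,\pi_n)$ at power $D_n$. Let $I_n$ indicate delivery.
4. The BS sets $\hat y_t=\sum_n\big(c_n+I_n(y_n-c_n)/\pi_n\big)$ and $z_t=\Pi_{\mathcal X}(z_{t-1}-\eta_t\hat y_t)$.
5. If $I_n=1$, both sides set $c_n\leftarrow(c_n+y_n)/2$.
6. If $\pi_n<1/4$ and $\|w_n\|>s_n\rho_n$, user $n$ doubles $\pi_n$.

Output $\hat x=\frac1T\sum_tx_t$.

---

The BS update is the adaptive optimistic step of [16]. The vectors $c_n$ are control variates, as in [17], [18]. Sampling in proportion to the square root of a known curvature appears in [19]. Here the appropriate curvatures depend on the unknown multipliers, and step 6 learns them locally.

**Theorem 3.** There is an absolute constant $C$ for which the following hold.

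(a) For all $T\ge1$ and $P_{\max}>0$, the expected sum power of Algorithm 2 is at most $P_{\max}$ in every round, and

$$\mathbb E\operatorname{gap}(\hat x)\le C\,\frac{LR}T\Big(\ln N+\frac{\|\boldsymbol D\|_2}{P_{\max}}\Big).\tag{13}$$

(b) If $TP_{\max}\ge\|\boldsymbol D\|_1$, then

$$\mathcal G^*(T,P_{\max})\ge\frac{LR}{21\,T}\Big(1+\frac{\|\boldsymbol D\|_2}{P_{\max}}\Big).\tag{14}$$

(c) Under the same condition, every preallocated coordinate-free protocol has worst-case expected gap at least

$$\frac{LR}{21\,T}\Big(1+\frac{\|\boldsymbol D\|_1}{P_{\max}}\Big).\tag{15}$$

*Proof:* See Appendix C. ■

Thus (4) is solved up to absolute constants when $\|\boldsymbol D\|_1/T\le P_{\max}\le\|\boldsymbol D\|_2/\ln N$. It is solved up to a factor $O(\ln N)$ whenever $P_{\max}\ge\|\boldsymbol D\|_1/T$.

The right-hand sides of (13) and (14) depend on the RB assignment only through $\|\boldsymbol D\|_2$. In the model of [1], $D_n$ is the product of an RB factor and the user's path loss. By the rearrangement inequality, the one-to-one assignment that minimizes $\|\boldsymbol D\|_2$ gives the best RB to the farthest user, the second best to the second farthest, and so on.

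### C. Complexity Analysis

Algorithm 1 makes $O((LR/\epsilon)^2)$ primal updates. Each takes at most $2N$ turns and one projection at the BS. After every acceptance, each user projects onto its sets of affine minorants, which is a local convex program. This algorithm economizes on packets and not on time.

In Algorithm 2, a round requires one proximal step per user and two projections onto $\mathcal X$ at the BS. The RB assignment takes $O(N\log N)$ operations. The constants in the upper bounds are large and have not been optimized.

## IV. Comparison for Equal Links

Take $L=R=1$, a public objective and $D_n=1$. This setting covers the minimization of $\max_n\phi_n(x)$ when $|\phi_n(0)|\le1$: minimize an extra variable $\sigma\in[-2,2]$ subject to $\phi_n(x)\le\sigma$, with $S=1$. The table compares the orders of the proved bounds.

| Method | Total packets | Packets of the busiest user |
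|---|---|---|
| Switching subgradient [5] | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| Acceleration with all users reporting [6], [7] | $N/\epsilon$ | $1/\epsilon$ |
| Queries by the center [11], up to logarithms | $N\epsilon^{-2/3}+\sqrt N/\epsilon$ | not analyzed |
| Algorithm 1 | $\min\{\epsilon^{-2},\sqrt N/\epsilon\}$ | $1/\epsilon$ |

At $N=\epsilon^{-4/3}$, the best total in the first three rows is $\epsilon^{-2}$, while Algorithm 1 needs $O(\epsilon^{-5/3})$ packets. This is consistent with the lower bound of [11], because a user here can test a broadcast point without sending a packet.

With $P_{\max}=\sqrt N/\ln N$, Algorithm 2 reaches expected gap $\epsilon$ in $O(\ln N/\epsilon)$ rounds, using $O(\sqrt N/\epsilon)$ packets in expectation. For small $\epsilon$, a preallocated coordinate-free protocol with the same power needs $\Omega(\sqrt N\ln N/\epsilon)$ rounds.

## V. Conclusions

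Under the conditions of Theorems 1 and 2, the packet profiles that private convex constraints can force are described by a Euclidean ball of radius $\Theta(LR/\epsilon)$. At high accuracy, the worst-case cost of the uplinks is therefore governed by $\|\boldsymbol D\|_2$. Attaining this cost requires power that adapts to the instance.

The converse bounds use private constraints and coordinate-free protocols, and we do not claim them outside that setting. It remains open whether the term $\ln N$ in (13) is necessary. Quantized packets and lossy downlinks are not treated here.

## Appendix A: Proof of Theorem 1

The iterate always satisfies $\ell_n(x)\le0$. An upload therefore makes its own test false until the next acceptance. Hence at most $2N$ uploads occur between acceptances, and the algorithm terminates.

We first treat a distributed objective. Define the nondecreasing quantities

$$Y=\delta^2\sum_nk_n(k_n+1),\qquad Z=\delta\|\boldsymbol j\|_2.$$

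Throughout, $t\le\delta^{-2}$, and terms multiplied by $t$ are read as zero when $t=0$.

*Accuracy of the stored minorants.* At an acceptance, the test in step 3 fails for every user. Hence

$$\ell_n^+(x)\le\delta,\qquad(\ell_n^+-\ell_n)(x)\le\delta-\frac{\ell_n(x)}{k_n+1}.\tag{A.1}$$

The first inequality, together with (8) and (5), gives

$$\delta t\,g_n(\bar x_t)\le4.5,\qquad\delta t\,(f(\bar x_t)-f^*)\ge-4.5.\tag{A.2}$$

Set $G_0=0$. At the acceptance of $x_{t+1}=x$, put

$$G_{t+1}=G_t+\frac\delta N\sum_n\big((h_n^+-h_n)(x)+\delta\big).$$

The tests in step 4 fail, so $G_{t+1}-G_t\le\delta^2+\delta^3\|\boldsymbol j\|_1/M_t$. Since $\delta\le1/28$ and $\delta\le1/(28\sqrt N\ln N)$,

$$\sum_{t<\delta^{-2}}\frac1{M_t}\le\frac1{\delta^2\sqrt N}+1+\frac{\ln N}{2\delta}\le\frac2{\delta^2\sqrt N}.$$

Let $F_i$ denote $F$ at the acceptance of $x_i$. Using $\|\boldsymbol j\|_1\le\sqrt N\|\boldsymbol j\|_2$, and averaging (8) over the $f_n$, we obtain

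$$G_t\le1+2Z,\qquad\delta t\,f(\bar x_t)\le\delta\sum_{i\le t}F_i(x_i)+G_t+2.5.\tag{A.3}$$

*The potential.* Write $B_n$ for $B_t(\ell_n)$ with $\phi=g_n$, and $B_n'$ for $B_t(h_n)$ with $\phi=f_n$. Define

$$\begin{aligned}\Psi={}&\tfrac12\|x-x^*\|^2-a_t\sum_nk_n\ell_n(x^*)+M_t\big(f^*-F(x^*)\big)\\&+\alpha\sum_nk_n(k_n+1)B_n+\frac\delta N\sum_nB_n'.\end{aligned}$$

We have $c(1-c)\delta\le a_t\le c\delta$, $\ell_n(x^*)\le0$ and $F(x^*)\le f^*$. So all five terms are nonnegative.

Initially, $h_n$ is the minorant of $f_n$ of least norm. Comparison with a tangent at $0$ gives $\|h_n\|\le1$. The initial potential is thus at most $2+(1+\sqrt2)\le4.5$.

The point $x^*$ always lies in the set onto which $\Pi$ projects. For every affine function $\omega$, therefore,

$$\tfrac12\|\Pi(x-\nabla\omega)-x^*\|^2\le\tfrac12\|x-x^*\|^2-\omega(x)+\omega(x^*)+\tfrac12\|\nabla\omega\|^2.\tag{A.4}$$

We now bound the change $\Delta\Psi$ in each type of step. Variables denote their values before the step.

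*Constraint upload.* Let $k=k_n$, $v=\nabla\ell_n$ and $v^+=\nabla\ell_n^+$. By (6),

$$\begin{aligned}\|\nabla\psi\|^2&=k(k+1)\|v^+-v\|^2+(k+1)\|v^+\|^2-k\|v\|^2\\&\le2\delta k(k+1)B_n+k+1.\end{aligned}$$

Apply (A.4) with $\omega=a_t\psi$. The second term of $\Psi$ changes by $-a_t\psi(x^*)$, which cancels $\omega(x^*)$. The new $B_n$ is zero, so the fourth term falls by $\alpha k(k+1)B_n\ge\delta a_t^2k(k+1)B_n$. Since $\psi(x)>(k+1)\delta$,

$$\Delta\Psi\le-(k+1)\big(a_t\delta-\tfrac12a_t^2\big)\le-(k+1)\delta^2\big(c-\tfrac32c^2\big).$$

Together, the constraint uploads contribute at most $-\frac12(c-\frac32c^2)Y$.

*Objective upload.* Apply (A.4) with $\omega=\chi$. The third term changes by $-\chi(x^*)$. By (6) and $M_t^2\le N$, we have $\frac12\|\nabla\chi\|^2\le\delta B_n'/N$, which is the decrease of the fifth term. Hence $\Delta\Psi\le-j_n\delta^2$. Together, the objective uploads contribute at most

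$$-\frac{\delta^2}2\sum_nj_n(j_n-1)\le-\frac{Z^2-\delta^2N}4\le-\frac{Z^2-1}4.$$

*Acceptance.* Apply (A.4) with $\omega=\delta F-\alpha\sum_nk_n\ell_n$. The first term of $\Psi$ increases by at most

$$-\delta\big(F(x)-F(x^*)\big)+\alpha\sum_nk_n\big(\ell_n(x)-\ell_n(x^*)\big)+\delta^2+\alpha^2\|\boldsymbol k\|_1^2.$$

The second term changes by $\alpha\sum_nk_n\ell_n(x^*)$. The third increases by at most $\delta(f^*-F(x^*))$. By (7) and (A.1), the fourth increases by at most

$$2\alpha\delta\sum_nk_n(k_n+1)-\alpha\sum_nk_n\ell_n(x).$$

By (7), the fifth increases by at most $G_{t+1}-G_t$. Adding these bounds and using $\|\boldsymbol k\|_1\le Y/(2\delta^2)$ gives

$$\Delta\Psi\le\delta\big(f^*-F(x)\big)+G_{t+1}-G_t+\delta^2\big(1+2c^2Y+\tfrac14c^4Y^2\big).$$

*Summation.* Consider any moment of the run. Let $Y'\le Y$ be the value of $Y$ at the latest acceptance, with $Y'=0$ if there has been none. Sum the changes of $\Psi$, and use $\Psi\ge0$ and (A.3). This yields

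$$\delta t\big(f(\bar x_t)-f^*\big)+\Big(\frac c2-\frac{11c^2}4\Big)Y+\frac{Z^2}4-4Z\le10.25+\frac{c^4(Y')^2}4.$$

With $c=1/40$, the coefficient of $Y$ exceeds $1/93$. If $Y'\le3000$, the last term is below $0.9$, and so

$$\delta t\big(f(\bar x_t)-f^*\big)+\frac Y{93}+\frac{(Z-8)^2}4\le27.5.\tag{A.5}$$

By (A.2), this implies $Y\le93\cdot32<3000$ and $Z<20$. Induction over the acceptances shows that (A.5) holds throughout the run.

At $t=\delta^{-2}$, (A.2) and (A.5) give $\operatorname{gap}(\hat x)\le27.5\,\delta\le\epsilon$. Moreover,

$$\|\boldsymbol K\|_2\le\|\boldsymbol k\|_2+\|\boldsymbol j\|_2\le\frac{\sqrt{3000}+20}\delta\le\frac{75\cdot29}\epsilon.$$

For a public objective, delete the third and fifth terms of $\Psi$ and put $G_t=Z=0$. The acceptance bound still holds because $F(x^*)\le f^*$. Since $F_i(x_i)=f(x_i)$, (A.3) follows from Jensen's inequality. The rest of the argument is unchanged and needs no condition on $N$. ■

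## Appendix B: Proof of Theorem 2

Let $\mathcal X$ be the unit ball and let all $f_n=0$. For each $n$ with $m_n\ge1$, reserve a separate block of coordinates $z_1,\dots,z_{2m_n}$. Define the constant $z_0=\sqrt{m_n/2}/\|\boldsymbol m\|_2$ for this block.

The *links* of the block are the residuals $z_i-z_{i-1}$, for $1\le i\le2m_n$. Give the odd links to user $n$, and the even links to the cyclically next user $n'$. Let each user's constraint function be $1/\sqrt2$ times the Euclidean norm of all its links.

The links of one user involve disjoint sets of at most two coordinates, so these functions are convex and 1-Lipschitz. Setting each coordinate equal to the constant of its block gives a feasible point, with squared norm $\sum_nm_n^2/\|\boldsymbol m\|_2^2=1$.

Fix a block. Let $i$ be the largest index in it at which some vector of $W$ is nonzero, with $i=0$ if there is none. Suppose that $i<2m_n$.

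Negating the coordinates of the block beyond $i$ is an admissible map. It preserves the absolute value of every link except link $i+1$. A user that does not own this link can therefore send only vectors that vanish beyond $i$ in the block. The owner of link $i+1$ does not own link $i+2$. Negating the coordinates beyond $i+1$ shows in the same way that its vectors vanish beyond $i+1$.

Thus $i$ grows by at most one per round, and only when the owner of link $i+1$ delivers a packet. If $K_n<m_n$, then $i<2m_n$ in block $n$ at the end of the run. The output then has $z_{2m_n}=0$. By the Cauchy–Schwarz inequality,

$$2g_n(\hat x)^2+2g_{n'}(\hat x)^2\ge\sum_{l=1}^{2m_n}(z_l-z_{l-1})^2\ge\frac{z_0^2}{2m_n}=\frac1{4\|\boldsymbol m\|_2^2}.$$

Hence $\operatorname{gap}(\hat x)\ge1/(4\|\boldsymbol m\|_2)$. ■

## Appendix C: Proof of Theorem 3

We use the following variant of the regret bound in [16].

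**Lemma 2.** Let $b_t=\|\hat y_t-\hat y_{t-1}\|$. Then

$$\sum_{t\le T}\langle\hat y_t,x_t-x^*\rangle\le5\Big(1+\sum_{t\le T}b_t^2\Big)^{1/2}.$$

*Proof:* The optimality conditions of the two projections give

$$\langle\hat y_t,x_t-x^*\rangle\le b_t\|x_t-z_t\|+\frac{\|z_{t-1}-x^*\|^2-\|z_t-x^*\|^2-\|x_t-z_t\|^2}{2\eta_t}.$$

Bound the first term by $\eta_{t+1}b_t^2/2+\|x_t-z_t\|^2/(2\eta_{t+1})$. The diameter of $\mathcal X$ is at most 2, and $\eta_t$ is nonincreasing. The sum is therefore at most $4/\eta_{T+1}+\frac12\sum_t\eta_{t+1}b_t^2\le5/\eta_{T+1}$. ■

*Part (a).* All variables are bounded for fixed parameters and $T$, so the expectations below are finite. Define

$$V_n=\frac{\|w_n-c_n\|^2+\|c_n\|^2}{2s_n}\ge\frac{\|w_n\|^2}{4s_n}.$$

This quantity starts at zero and changes in three places.

1. Let $\tilde y_n$ be the value of $w_n-c_n$ before step 2. In that step, $V_n$ changes by $\langle y_n,x_t-u_n\rangle-\|y_n-\tilde y_n\|^2/(2s_n)$.
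2. In step 5, $V_n$ falls by $I_n\|y_n-c_n\|^2/(4s_n)$, where $c_n$ is the value before the update.
3. A doubling multiplies $s_n$ by four and reduces $\rho_n$. Hence $V_n$ falls by $\frac34V_n\ge\frac3{64}s_n\rho_n^2$, where $s_n$ and $\rho_n$ are the values after the doubling.

Let $Q$ be the sum, over users and rounds, of $\|y_n-\tilde y_n\|^2/(2s_n)+I_n\|y_n-c_n\|^2/(4s_n)$. Let $U$ be the sum of all decreases at doublings, plus the final value of $\sum_nV_n$. Then

$$\sum_{t,n}\langle y_n,x_t-u_n\rangle=Q+U.$$

Optimality in step 2 gives $\langle y_n,u_n-x^*\rangle\ge(f_n(u_n)-f_n(x^*))/N$. Write $y(t)=\sum_ny_n$ in round $t$, and let $\bar u_n\in\mathcal X_n$ be the time average of $u_n$. By convexity,

$$\sum_t\langle y(t),x_t-x^*\rangle\ge Q+U+T\Big(\frac1N\sum_nf_n(\bar u_n)-f^*\Big).\tag{C.1}$$

*Agreement between the users and the BS.* Put $A=T\max_n\|\hat x-\bar u_n\|$. Fix a user, and split the rounds into phases of constant $\pi_n$. Since $x_t-u_n$ is the increment of $w_n$ divided by $s_n$, summation by parts bounds $T\|\hat x-\bar u_n\|$ by the sum of $\|w_n\|/s_n$ over the ends of the phases. Here $s_n$ is the value used during the phase.

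While $\pi_n<1/4$, each round starts with $\|w_n\|\le s_n\rho_n$. Indeed, step 2 raises $\|w_n\|/s_n$ by at most 2. If a doubling follows, the new ratio is at most $(\rho_n+2)/4\le\rho_n/\sqrt2$, which does not exceed the new threshold.

There are at most $\log_2(2\sqrt N/\kappa)\le2\Gamma$ such phases. Phase $i=0,1,\dots$ contributes at most $52+2^{-i/2}/\kappa$. A phase with $\pi_n=1/4$ is the last one, has $s_n=\Gamma/16$, and contributes at most $2\sqrt{V_n/s_n}\le8\sqrt{U/\Gamma}$. Since $\Gamma\ge1/\kappa\ge1$,

$$A\le108\Gamma+8\sqrt U\le204\Gamma+U/6.$$

Lipschitz continuity gives $Tg_n(\hat x)\le A$. By (5), it follows that $T\operatorname{gap}(\hat x)\le T(f(\hat x)-f^*)+2A$. Replacing each $\bar u_n$ by $\hat x$ in (C.1) costs at most another $A$. Therefore

$$\sum_t\langle y(t),x_t-x^*\rangle\ge Q+\frac U2+T\operatorname{gap}(\hat x)-612\Gamma.\tag{C.2}$$

*Regret of the BS.* Let $\Sigma$ be the final value of $\sum_ns_n$, and put $y(0)=0$. The vector $\tilde y_n$ differs from the previous round's $y_n$ by that round's $I_n(c_n-y_n)/2$. The step sizes are nondecreasing, so the Cauchy–Schwarz inequality gives

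$$\sum_t\|y(t)-y(t-1)\|^2\le\Sigma\sum_{t,n}\frac{\|y_n(t)-y_n(t-1)\|^2}{s_n(t)}\le4\Sigma Q.$$

Given the past, the $I_n$ are independent with means $\pi_n$. Hence $\xi_t=\hat y_t-y(t)$ has conditional mean zero, and

$$\mathbb E\sum_t\|\xi_t\|^2\le\mathbb E\sum_{t,n}\frac{\|y_n-c_n\|^2}{\pi_n}=\Gamma\,\mathbb E\sum_{t,n}\frac{I_n\|y_n-c_n\|^2}{s_n}\le4\Gamma\,\mathbb EQ.$$

The point $x_t$ is determined by the past. Lemma 2, the triangle inequality and Jensen's inequality now give

$$\begin{aligned}\mathbb E\sum_t\langle y(t),x_t-x^*\rangle&\le5+10\,\mathbb E\sqrt{\Sigma Q}+20\sqrt{\Gamma\,\mathbb EQ}\\&\le\mathbb EQ+50\,\mathbb E\Sigma+205\Gamma.\end{aligned}$$

Combining this with (C.2), we obtain

$$\mathbb E\big[U/2+T\operatorname{gap}(\hat x)\big]\le50\,\mathbb E\Sigma+817\Gamma.\tag{C.3}$$

*Gap and power.* From now on, $\pi_n$, $s_n$ and $\rho_n$ denote final values. If user $n$ has doubled at least once, its last doubling contributes to $U/2$ at least

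$$\frac3{128}s_n\rho_n^2\ge50s_n+\frac{3\Gamma}{128\kappa^2}\pi_n\pi_n^0.$$

For the remaining users, $\pi_n=\pi_n^0$. Since $\sum_n(\pi_n^0)^2\le\kappa^2/8$, the right-hand side sums to less than $7\Gamma$ over these users. So (C.3) implies

$$\mathbb E\Big[T\operatorname{gap}(\hat x)+\frac{3\Gamma}{128\kappa^2}\sum_n\pi_n\pi_n^0\Big]\le824\Gamma.\tag{C.4}$$

Both terms are nonnegative, and $\Gamma\le\ln N+1+C_1\|\boldsymbol D\|_2/P_{\max}$. This proves (13).

The probabilities never decrease, and $D_n\le8\|\boldsymbol D\|_2\pi_n^0/\kappa$. By (C.4), the expected sum power in any round is at most

$$e\,\mathbb E\sum_nD_n\pi_n\le8e\cdot\frac{128\cdot824}3\,\kappa\|\boldsymbol D\|_2\le10^6\kappa\|\boldsymbol D\|_2.$$

The choice $C_1=10^6$ makes this at most $P_{\max}$.

*Part (b).* Apply Theorem 2 with $\boldsymbol m=(T+1,0,\dots,0)$. Since $K_1\le T$, the gap on that instance is at least $1/(8T)$.

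Next put $E=TP_{\max}$ and $m_n=\lfloor2ED_n/\|\boldsymbol D\|_2^2\rfloor$. Then

$$\sum_nD_nm_n\ge2E-\|\boldsymbol D\|_1\ge E,\qquad\|\boldsymbol m\|_2\le\frac{2E}{\|\boldsymbol D\|_2}.$$

By (3) and Markov's inequality, the event that $K_n\ge m_n$ for all $n$ has probability at most $1/e$. On the instance of Theorem 2, the expected gap is thus at least $(1-1/e)\|\boldsymbol D\|_2/(8E)\ge\|\boldsymbol D\|_2/(13E)$. The inequality $\max\{a/8,b/13\}\ge(a+b)/21$ gives (14).

*Part (c).* Some user has $E_n/D_n\le E/\|\boldsymbol D\|_1$. Take $m_n=\lceil E/\|\boldsymbol D\|_1\rceil\le2E/\|\boldsymbol D\|_1$ for this user, and zero for the others. By (3), $\mathbb P(K_n\ge m_n)\le1/e$. The expected gap is then at least $\|\boldsymbol D\|_1/(13E)$, and we conclude as in part (b). ■
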